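# Exact Stability Bounds for Opponent Imitation in Multiagent Competitive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that learns to predict its opponents trains the predictor on data generated by its own changing policy. Bui, Mai and Nguyen (2023) bounded the resulting change of the imitation objective by $O\big((\overline Q+\ln|\mathcal S|)\sqrt\epsilon/(1-\gamma)^2\big)$, where $\epsilon$ bounds the KL divergence between the two team policies at every state. We improve this result in three ways: (i) we determine the exact worst-case change for every $\epsilon$ and $\gamma$, in finite and in continuous state spaces; (ii) we compute its two leading terms and show that it is always strictly below the bound given by the KL chain rule and the optimal Pinsker inequality; and (iii) for convex model classes, we show that the trained imitator loses only $O(\epsilon)$ when the team policy changes, with matching lower bounds in all parameters.

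## 1 Introduction

In competitive multi-agent reinforcement learning, allied agents can benefit from a model of their opponents. The IMAX-PPO algorithm of Bui, Mai and Nguyen (2023) learns such a model by adapting IQ-Learn (Garg et al. 2021) to next-state prediction. The allies and the model are trained together, so one needs to know how far a policy update can disturb the imitation problem.

Their main guarantee (Proposition 5 of the arXiv version) concerns two allied policies within KL divergence $\epsilon$ at every state. It bounds the change of the imitation objective by

$$
\left(\frac{1+\gamma+(1-\gamma)^3}{(1-\gamma)^2}\,\overline Q+\frac{1+(1-\gamma)^3}{(1-\gamma)^2}\ln|\mathcal S|\right)\sqrt{2\epsilon}. \tag{1}
$$

We measure KL in nats, so their factor $\sqrt{2\ln2\,\epsilon}$ becomes $\sqrt{2\epsilon}$. Their Proposition 6 treats continuous state spaces, and their Corollary 7 deduces that the optimal value moves by $O(\sqrt\epsilon)$. It remains to find the true worst case, and to decide whether the trained imitator really loses as much as $\sqrt\epsilon$.

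*First*, we show that for Q-functions with values in $[0,B]$ the worst-case change is exactly $2B\,\omega(\epsilon,\gamma)$, where $\omega$ is given by a one-dimensional Bellman equation. This quantity is at most $B\sqrt{2\epsilon/(1-\gamma)}$ and does not involve $|\mathcal S|$.

*Second*, we give explicit two-sided bounds on $\omega$ and its expansion through order $\epsilon^{3/2}$. Existing tools already give the order $\sqrt{\epsilon/(1-\gamma)}$ as an upper bound. We prove that their sharpest combination has the correct leading term but is never exact.

*Third*, we study an imitator trained under one allied policy and used under the other. Put $\delta=\min\{1,\sqrt{\epsilon/(1-\gamma)}\}$. For convex classes of Q-functions and $|\mathcal S|\ge3$, its worst-case suboptimality is

$$
\Theta\Big(\delta\,\min\big\{B,\ \ln(1+|\mathcal S|e^B\delta)\big\}\Big),
$$

with absolute constants. This is linear in $\epsilon$ for small $\epsilon$. Without convexity, the rate $\sqrt\epsilon$ is optimal.

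*Finally*, we treat local observations, where the exact worst case for classes closed under mixing is $\epsilon/(1-\gamma)$. All proofs are in the appendix.

## 2 Related Work

**Imitation Learning.** The closest work is Bui, Mai and Nguyen (2023), a later version of which appeared at NeurIPS 2024. The same authors proved a two-player stability bound in 2022. Wulfmeier et al. (2024) showed that IQ-Learn is maximum likelihood with a temporal-difference regularizer. Lemma 1 is the unregularized case of their observation in our setting.

**Policy Perturbation.** Lobel and Parr (2024) found the exact simulation lemma under a total variation constraint. For KL constraints, Moulin and Neu (2023, Lemma A.1) bound the divergence between occupancy measures. Li et al. (2025) apply the chain rule and Pinsker's inequality separately at each time. Inserting the optimal Pinsker inequality (Fedotov, Harremoës and Topsøe 2003) into that argument gives the strongest earlier bound we know, and we use it as our benchmark. Our reduction to an extremal function follows Burkholder's (1984) method for martingale inequalities. Our explicit lower bound is a KL analogue of the parabolic martingale $|X_t|=\sqrt t$ (see Émery 1989).

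**Fast Rates.** The midpoint argument in Proposition 6 is standard for convex losses (Bartlett, Jordan and McAuliffe 2006). Our matching lower bound uses the nearly linear part of the logistic loss, as do the statistical lower bounds of Hazan, Koren and Levy (2014). The upper bound in Proposition 8 is an application of the argument of Barron and Cover (1988).

## 3 Competitive Multi-Agent Setting

The states and the allies' joint actions lie in standard Borel spaces $\mathcal S$ and $\mathcal A$. The enemies' policies are fixed and are absorbed into the transition kernel $P(S'|S,A)$. The initial law is $P^0$ and the discount factor is $\gamma\in(0,1)$.

Let $N$ be independent of the game, with

$$
p_t:=\Pr(N=t)=(1-\gamma)\gamma^{t-1},\qquad t\ge1.
$$

The occupancy measure $\rho$ of an allied joint policy $\pi$ is the law of $(S_{N-1},A_{N-1},S_N)$. We write $\tilde\rho$ for that of $\tilde\pi$. Throughout, $\epsilon>0$ and

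$$
\mathrm{KL}\big(\pi(\cdot|S)\,\|\,\tilde\pi(\cdot|S)\big)\le\epsilon\quad\text{for all }S. \tag{2}
$$

We set $\kappa=\epsilon/(1-\gamma)$ and $\delta=\min\{1,\sqrt\kappa\}$.

## 4 Stability of Opponent Behavior Prediction

### 4.1 The Imitation Objective

Fix a reference measure $\nu$ on $\mathcal S$, which is counting measure if $\mathcal S$ is finite. An actor $\Pi(S'|S,A)$ is a conditional density with bounded entropy. Given an actor and a Q-function $Q(S'|S,A)$, put

$$
v(S,A)=\mathbb E_{S'\sim\Pi(\cdot|S,A)}[Q-\ln\Pi],\qquad V(S)=\mathbb E_{A\sim\pi(\cdot|S)}\,v(S,A).
$$

The objective of Bui, Mai and Nguyen is

$$
\Phi(\pi|Q,\Pi)=\mathbb E_\rho\big[Q(S'|S,A)-\gamma V(S')\big]-(1-\gamma)\,\mathbb E_{P^0}V. \tag{3}
$$

When $\nu$ is finite, let $\Pi^Q\propto e^Q$ be the softmax actor and write $\Phi(\pi|Q)=\Phi(\pi|Q,\Pi^Q)$. In this case $v=\ln\int e^Q\,d\nu$.

**Lemma 1.** *We have $\Phi(\pi|Q,\Pi)=\mathbb E_\rho[Q-v]$. In particular, $\Phi(\pi|Q)=\mathbb E_\rho\ln\Pi^Q(S'|S,A)$.*

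Adding a constant to $Q$ does not change $\Phi$, so any bound of the form (1) also needs a lower bound on $Q$. Unless stated otherwise we assume $0\le Q\le B$, and $B$ plays the role of $\overline Q$.

### 4.2 Effect of the Allies' Policy on the Objective

Let $\mathcal Z_\epsilon$ be the set of positive random variables $Z$ that take at most four values and satisfy $\mathbb EZ=1$ and $\mathbb E[-\ln Z]\le\epsilon$. Consider the equation

$$
U(\ell)=\sup_{Z\in\mathcal Z_\epsilon}\mathbb E\big[(1-\gamma)(1-\ell Z)_++\gamma\,U(\ell Z)\big],\qquad \ell>0. \tag{4}
$$

Its right side is a $\gamma$-contraction in the sup norm, so there is a unique bounded solution. We define

$$
\omega=\omega(\epsilon,\gamma):=U(1).
$$

**Proposition 2 (Finite state space).** *If $\mathcal S$ is finite, or more generally if $\nu$ is finite, then*

$$
|\Phi(\pi|Q)-\Phi(\tilde\pi|Q)|\le 2B\,\omega(\epsilon,\gamma).
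$$

*For every $B,\epsilon,\gamma$, the right side equals the supremum of the left side over all finite games, all $[0,B]$-valued $Q$, and all policies satisfying (2).*

**Proposition 3 (Continuous state space).** *If the entropies of the densities $\Pi(\cdot|S,A)$ lie in an interval of length $\Delta$, then*

$$
|\Phi(\pi|Q,\Pi)-\Phi(\tilde\pi|Q,\Pi)|\le(2B+\Delta)\,\omega(\epsilon,\gamma).
$$

*The right side is again the exact supremum, already for bounded $\mathcal S\subset\mathbb R$ with Lebesgue measure.*

Both inequalities extend to enemies who update their joint policy by at most $\epsilon'$ in KL at each state. One replaces $\epsilon$ by $\epsilon+\epsilon'$.

We next evaluate $\omega$. Let

$$
\Psi(D)=\sup\{\mathrm{TV}(\mu,\mu'):\mathrm{KL}(\mu\|\mu')\le D\}\le\min\{1,\sqrt{D/2}\}
$$

be the optimal Pinsker function. The benchmark from Section 2 is $\mathbb E\Psi(N\epsilon)$.

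**Proposition 4 (Size of the modulus).**

*(a) For all $\epsilon>0$ and $\gamma\in(0,1)$,*

$$
\mathbb E\sqrt{\frac{N\epsilon}{2+N\epsilon}}\ \le\ \omega(\epsilon,\gamma)\ <\ \mathbb E\,\Psi(N\epsilon)\ \le\ \min\{1,\sqrt{\kappa/2}\}.
$$

*(b) Let $\alpha_k=\sum_{t\ge k}p_tt^{-1/2}$ and $\beta_k=\sum_{t\ge k}p_tt^{-3/2}$. For fixed $\gamma$, as $\epsilon\to0$,*

$$
\omega=\sqrt{\frac\epsilon2}\;\mathbb E\sqrt N-(2\epsilon)^{3/2}\left(\frac{\mathbb EN^{3/2}}{24}-\frac1{36}\sum_{k\ge1}\frac{\alpha_k^2}{\beta_k}\right)+o(\epsilon^{3/2}).
$$

The two expectations in (a) are always within a factor $\sqrt2$ of each other. As $\gamma\to1$, the variable $(1-\gamma)N$ converges with all moments to a unit exponential. Hence (a) also gives $\omega\sim\Gamma(3/2)\sqrt{\kappa/2}$ when $\gamma\to1$ and $\kappa\to0$.

**Corollary 5 (Optimal values).** *Let $\nu$ be finite.*

*(a) For any class $\mathcal Q$ of $[0,B]$-valued functions, replacing $\pi$ by $\tilde\pi$ changes each of $\sup_{Q\in\mathcal Q}\Phi(\pi|Q)$ and $\sup_{Q\in\mathcal Q}\inf_\Pi\Phi(\pi|Q,\Pi)$ by at most $2B\omega$.*

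*(b) If $\mathcal S$ and $\mathcal A$ are finite and $Q$ ranges over all real functions, the change is at most $\omega\ln|\mathcal S|$. No factor smaller than $\omega$ works for all games.*

**Normalization.** The proof of (1) treats the first expectation in (3) as an unnormalized discounted sum. Under that reading the objective is $\Phi/(1-\gamma)+\gamma\mathbb E_{P^0}V$. By Pinsker's inequality, its last term changes by at most $B\sqrt{\epsilon/2}$. The worst case is therefore $2B\omega/(1-\gamma)$ up to that additive error. This still removes $\ln|\mathcal S|$ from (1), and it lowers the horizon exponent from $2$ to the optimal $3/2$.

### 4.3 Effect of the Allies' Policy on the Trained Imitator

Corollary 5 compares optimal values. We now evaluate the trained model itself. For a class $\mathcal Q$, define the suboptimality

$$
\mathcal R(Q)=\sup_{Q'\in\mathcal Q}\Phi(\pi|Q')-\Phi(\pi|Q),
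$$

and define $\tilde{\mathcal R}$ in the same way from $\tilde\pi$. The results above give $\mathcal R(Q)\le\tilde{\mathcal R}(Q)+4B\omega$, with an error of order $\sqrt\epsilon$. For convex classes, such as norm-constrained linear models, the error is of order $\epsilon$. The class need not contain the true dynamics.

Let $\nu$ be finite, and let $W$ satisfy $P(\cdot|S,A)\le W\,\Pi^Q(\cdot|S,A)$ as measures for all $S$, $A$ and $Q\in\mathcal Q$. In a finite state space, $W=|\mathcal S|e^B$ always works. Write $H^2(\Pi,\Pi')=\int(\sqrt\Pi-\sqrt{\Pi'})^2d\nu$, which is a function of $(S,A)$.

**Proposition 6 (Convex classes).** *If $\mathcal Q$ is convex, then for all $Q\in\mathcal Q$ and $\lambda>0$,*

$$
\mathcal R(Q)\le(1+\lambda)\tilde{\mathcal R}(Q)+4\delta\min\big\{B,\ \ln\big(1+(2+4/\lambda)W\delta\big)\big\}.
$$

*In particular, if $\tilde Q$ is optimal under $\tilde\pi$, then*

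$$
\mathcal R(\tilde Q)\le4\delta\min\{B,\ \ln(1+2W\delta)\}\le\frac{8W\epsilon}{1-\gamma}.
$$

*If also $Q^*$ is optimal under $\pi$, then $\mathbb E_\rho H^2(\Pi^{Q^*},\Pi^{\tilde Q})\le\mathcal R(\tilde Q)$.*

**Proposition 7 (Lower bounds).** *For every $n\ge3$, $B>0$, $\epsilon$ and $\gamma$, there are an $n$-state game and policies satisfying (2) with the following properties, where $\tilde Q$ denotes the optimizer under $\tilde\pi$.*

*(a) Some convex class has $\mathcal R(\tilde Q)\ge\frac{\delta}{18}\min\{B,\ln(1+2ne^B\delta)\}$.*

*(b) Some two-element class has $\mathcal R(\tilde Q)\ge B\delta/6$.*

*(c) Some $Q$ has $|\Phi(\pi|Q)-\Phi(\tilde\pi|Q)|\ge B\delta/6$.*

Thus the bound on $\mathcal R(\tilde Q)$ is optimal up to an absolute constant, and convexity cannot be dropped. Part (c) shows that Proposition 2 is tight within a factor $12$ for each fixed $|\mathcal S|\ge3$.

## 5 Imitation with Local Observations

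During execution, ally $i$ sees only $X=(o_i,a_i)$ and predicts the next states $Y$ of its neighboring enemies. Consider a finite game and a local Q-function $Q(Y|X)$, and use $v=\ln\sum_ye^{Q(y|X)}$ in (3). The proof of Lemma 1 turns the objective into $\mathbb E_\rho\ln q(Y|X)$, where $q$ is the softmax of $Q$. The best predictor now depends on the allies' policy even if the model is unrestricted, because that policy determines the law of the hidden state.

**Proposition 8.** *Let $\mathcal P$ be a convex set of conditional distributions $q(Y|X)$. Suppose $\tilde q$ maximizes $\mathbb E_{\tilde\rho}\ln q$ over $\mathcal P$, with finite value. Then*

$$
\sup_{q\in\mathcal P}\mathbb E_\rho\ln q-\mathbb E_\rho\ln\tilde q\le\frac{\epsilon}{1-\gamma}.
$$

*For every $\epsilon$ and $\gamma$, the right side is the exact supremum over games and policies when $\mathcal P$ contains all conditional distributions.*

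Here convexity is in the probabilities rather than in $Q$. It holds, for example, for an ensemble of arbitrary fixed networks with fitted mixing weights. The upper bounds in Propositions 6 and 8 need (2) only on average over $S\sim\rho$.

## 6 Conclusion

We determined the worst-case effect of a policy update on the opponent-imitation objective. For convex classes, we also showed that the trained imitator loses only a quantity linear in the KL divergence. The exact constant in Proposition 2 is a supremum over games of all sizes, and we have no closed form for $\omega$. The exact constant for a fixed number of states remains open, as does the effect of sampling error.

## References

- Barron, A. R., and Cover, T. M. 1988. A bound on the financial value of information. *IEEE Trans. Inf. Theory* 34.
- Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. 2006. Convexity, classification, and risk bounds. *JASA* 101.
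- Bui, T. V., Mai, T., and Nguyen, T. H. 2022. Imitating opponent to win: Adversarial policy imitation learning in two-player competitive games. arXiv:2210.16915.
- Bui, T. V., Mai, T., and Nguyen, T. H. 2023. Mimicking to dominate: Imitation learning strategies for success in multiagent competitive games. arXiv:2308.10188.
- Burkholder, D. L. 1984. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- Émery, M. 1989. On the Azéma martingales. *Séminaire de Probabilités* 23, 66–87.
- Fedotov, A. A., Harremoës, P., and Topsøe, F. 2003. Refinements of Pinsker's inequality. *IEEE Trans. Inf. Theory* 49.
- Garg, D., et al. 2021. IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*.
- Hazan, E., Koren, T., and Levy, K. Y. 2014. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*.
- Li, Y., et al. 2025. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075.
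- Lobel, S., and Parr, R. 2024. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
- Moulin, A., and Neu, G. 2023. Optimistic planning by regularized dynamic programming. arXiv:2302.14004.
- Wulfmeier, M., et al. 2024. Imitating language via scalable inverse reinforcement learning. *NeurIPS*.

## Appendix A: Missing Proofs

Throughout, $h(x)=x-1-\ln x$.

### A.1 Proof of Lemma 1

The $S$-marginal of $\rho$ equals $(1-\gamma)P^0$ plus $\gamma$ times its $S'$-marginal. Therefore

$$
\gamma\,\mathbb E_\rho V(S')+(1-\gamma)\mathbb E_{P^0}V=\mathbb E_\rho V(S)=\mathbb E_\rho v(S,A).
$$

Substitute this into (3). For the softmax actor, $Q-v=\ln\Pi^Q$. ∎

### A.2 Proof of Proposition 2

Consider positive adapted processes with $L_0=1$, and put $Z_t=L_t/L_{t-1}$. Call $L$ *admissible* if, given $L_1,\dots,L_{t-1}$, the variable $Z_t$ always belongs to $\mathcal Z_\epsilon$.

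**Lemma 9.** *If $\mathbb E[Z_t|\mathcal F_{t-1}]\le1$ and $\mathbb E[-\ln Z_t|\mathcal F_{t-1}]\le\epsilon$ for all $t$, then $\sum_tp_t\mathbb E(1-L_t)_+\le\omega$. The supremum of this sum over admissible processes equals $\omega$.*

*Proof.* The operator in (4) preserves convex $[0,1]$-valued functions. So $U$ is such a function, and in particular it is continuous. Put $G(x)=(1-\gamma)(1-x)_++\gamma U(x)\in[0,1]$.

We claim that $\mathbb EG(\ell Z)\le U(\ell)$ for every positive $Z$ with $\mathbb EZ\le1$ and $\mathbb E[-\ln Z]\le\epsilon$. With probability $\eta$, replace $Z$ by the constant $\mathbb EZ+(1-\mathbb EZ)/\eta\ge1$. The new variable $Z'$ has mean one and satisfies the logarithmic constraint. The expectation of $G$ changes by at most $\eta$.

The mean of the integrable vector $(Z',\ln Z',G(\ell Z'))$ lies in the convex hull of its range. By Carathéodory's theorem, some variable with at most four values has the same three means. Letting $\eta\to0$ proves the claim.

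It follows that

$$
U(L_{t-1})\ge\mathbb E\big[(1-\gamma)(1-L_t)_++\gamma U(L_t)\,\big|\,\mathcal F_{t-1}\big].
$$

Multiply by $\gamma^{t-1}$, take expectations and sum to get the upper bound. Conversely, choosing an $\eta$-optimal $Z$ in (4) at every step gives an admissible process with value at least $\omega-\eta/(1-\gamma)$. ∎

**Upper bound.** Run the game under $\pi$, and let $\mathcal F_t$ be the history up to $S_t$. Let $Z_t$ be the density, evaluated at $A_{t-1}$, of the absolutely continuous part of $\tilde\pi(\cdot|S_{t-1})$ with respect to $\pi(\cdot|S_{t-1})$. By (2), Lemma 9 applies. For any $f(S,A,S')\in[0,1]$, a change of measure gives

$$
\mathbb E_\rho f-\mathbb E_{\tilde\rho}f\le\sum_tp_t\,\mathbb E\big[f(S_{t-1},A_{t-1},S_t)(1-L_t)\big]\le\omega.
$$

Applying this also to $1-f$ and rescaling, we obtain for all bounded $f$

$$
|\mathbb E_\rho f-\mathbb E_{\tilde\rho}f|\le(\sup f-\inf f)\,\omega. \tag{5}
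$$

Both $Q$ and $v=\ln\int e^Qd\nu$ range over intervals of length $B$. Lemma 1 and (5) give the bound.

If the enemies also change policy, include their actions in the history and multiply $Z_t$ by their likelihood ratio. The two teams act independently given the state, so the conditional divergences add.

**The tree game.** Fix an admissible $L$ and a depth $n$. The states are the histories of $L$ of length at most $n$, padded with unreachable states to a total of $m$. Play starts at the root.

At an internal node, one ally chooses a child. The policy $\pi$ uses the transition probabilities of $L$, and $\tilde\pi$ multiplies each of them by the corresponding value of $Z_t$. All other states are absorbing, and the policies agree there. Admissibility gives (2).

Let $f(S,A)=1$ on the tree edges that end at a node with $L<1$, and let $f=0$ on all other pairs. Then

$$
\mathbb E_\rho f-\mathbb E_{\tilde\rho}f=\sum_{t\le n}p_t\,\mathbb E(1-L_t)_+. \tag{6}
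$$

By Lemma 9, this can be made arbitrarily close to $\omega$.

Where $f=1$, let $Q$ equal $B$ at the true successor and $0$ elsewhere. Where $f=0$, exchange these two values. At the true successor, $\ln\Pi^Q$ equals $-\ln(1+(m-1)e^{-B})$ and $-\ln(1+(m-1)e^{B})$, respectively. The change in $\Phi$ is thus (6) multiplied by

$$
\ln\frac{1+(m-1)e^B}{1+(m-1)e^{-B}},
$$

which tends to $2B$ as $m\to\infty$. ∎

### A.3 Proof of Proposition 3

The function $v$ is $\mathbb E_\Pi Q$ plus the entropy of the actor. Hence $Q-v$ ranges over an interval of length at most $2B+\Delta$, and (5) applies.

For sharpness, replace the states of the tree game by disjoint unit intervals, with the next state uniform in the appropriate interval. Add an unreachable interval $I$ of length $e^\Delta$.

Where $f=1$, take $Q=B\mathbf 1_{I^c}$ and let $\Pi$ be uniform on a unit subinterval of $I$. Then $Q-v=B$ along the play. Where $f=0$, take $Q=B\mathbf 1_I$ and let $\Pi$ be uniform on $I$. Then $Q-v=-B-\Delta$. The change in $\Phi$ is $2B+\Delta$ times (6). ∎

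### A.4 Proof of Proposition 4(a)

**Lower bound.** For $D>0$, write the two roots of $h=D$ as $1-1/x$ and $1+1/y$, where $x>1$ and $y>0$. The interval between the roots grows with $D$. So there is a martingale with $h(L_t)=t\epsilon$ for all $t$. It is admissible, since

$$
\mathbb E[-\ln Z_t|\mathcal F_{t-1}]=\mathbb E[h(L_t)|\mathcal F_{t-1}]-h(L_{t-1})=\epsilon.
$$

As $L_t$ has mean one, $\mathbb E(1-L_t)_+=1/w$, where $w=x+y>1$ is evaluated at $D=t\epsilon$.

Differentiation in $D$ gives $x'=-x^2(x-1)$ and $y'=-y^2(y+1)$. With $d=x-y$, this yields

$$
\left(\frac2{w^2-1}\right)'=\frac{w^2(w^2+3d^2-4d)}{(w^2-1)^2}.
$$

We check that the right side is at least one.

- If $w\ge4/3$, use $3d^2-4d\ge-4/3$. The inequality $w^2(w^2-4/3)\ge(w^2-1)^2$ holds because $w^2\ge3/2$.
- If $w<4/3$, then $d=2x-w\ge2-w\ge2/3$. Since $3d^2-4d$ increases for $d\ge2/3$, we get $w^2+3d^2-4d\ge4(w-1)^2$. Now use $2w\ge w+1$.

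Since $w\to\infty$ as $D\to0$, integration gives $2/(w^2-1)\ge D$. Equivalently, $1/w\ge\sqrt{D/(2+D)}$. Lemma 9 gives the lower bound.

**Upper bound.** For admissible $L$, the measures $\mathbb P$ and $L_t\,\mathbb P$ have total variation distance $\mathbb E(1-L_t)_+$ and KL divergence $\mathbb E[-\ln L_t]\le t\epsilon$. Hence $\omega\le\mathbb E\Psi(N\epsilon)$. The last inequality in (a) follows from Jensen's inequality and $\mathbb EN=1/(1-\gamma)$.

**Strictness.** Suppose $\omega=\mathbb E\Psi(N\epsilon)$. As $p_1,p_2>0$, there is a sequence of admissible processes along which $\mathbb E(1-L_j)_+\to\Psi(j\epsilon)$ for both $j=1$ and $j=2$.

For $s>0$, put $a_s=(1-e^{-s})/s<1$ and $b_s=(e^s-1)/s>1$. Then $1/a_s-1/b_s=\ln(b_s/a_s)=s$. It follows that

$$
G_s(x):=h(x/b_s)-s(1-x)_+=\begin{cases}h(x/a_s),&x\le1,\\ h(x/b_s),&x\ge1.\end{cases}
$$

Thus $G_s$ is nonnegative and vanishes only at $a_s$ and $b_s$. Every mean-one variable $L$ satisfies

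$$
s\,\mathbb E(1-L)_+=(1/b_s-1+\ln b_s)+\mathbb E[-\ln L]-\mathbb EG_s(L). \tag{7}
$$

Let $\mu_s$ be the mean-one law on $\{a_s,b_s\}$. Under it, $\mathbb E[-\ln L]=-\ln a_s-s\mu_s(b_s)$. This is continuous in $s$ and tends to $0$ as $s\to0$. It tends to $\infty$ as $s\to\infty$, because $\mu_s(b_s)\le1/b_s$. Choose $s_j$ at which it equals $j\epsilon$, and note that $s_1\ne s_2$.

The value of $\mathbb E(1-L)_+$ under $\mu_{s_j}$ is at most $\Psi(j\epsilon)$. Comparing (7) for $L_j$ and for $\mu_{s_j}$ therefore gives

$$
\mathbb E[-\ln L_j]\to j\epsilon,\qquad\mathbb EG_{s_j}(L_j)\to0\qquad(j=1,2).
$$

For every $\eta>0$ there is $C_\eta$ with $\operatorname{dist}(x,\{a_{s_1},b_{s_1}\})\le\eta+C_\eta G_{s_1}(x)$. Since $\mathbb EL_1=1$, the variable $L_1$ converges in law to $\mu_{s_1}$.

Let $\chi$ be $\ln x$ minus its affine interpolant at $a_{s_2}$ and $b_{s_2}$. The function $G_{s_2}$ grows like $x$ at infinity and like $|\ln x|$ at zero. So $|\chi|\le\eta+C'_\eta G_{s_2}$, and $\mathbb E|\chi(L_2)|\to0$. Moreover,

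$$
\mathbb E[\chi(L_2)|L_1]=\chi(L_1)-k,\qquad k:=\mathbb E[-\ln Z_2|L_1]\le\epsilon,
$$

and $\mathbb E(\epsilon-k)\le2\epsilon-\mathbb E[-\ln L_2]\to0$. Hence $\mathbb E|\chi(L_1)-\epsilon|\to0$, which forces $\chi(a_{s_1})=\chi(b_{s_1})=\epsilon$.

The chords of $\ln$ over $[a_{s_1},b_{s_1}]$ and $[a_{s_2},b_{s_2}]$ therefore have the same slope. But that slope is $s^2/(2\cosh s-2)$, which is strictly decreasing in $s$. This contradicts $s_1\ne s_2$. ∎

### A.5 Proof of Proposition 4(b)

Put $\theta=\sqrt{2\epsilon}$. For admissible $L$, let $r_t=\sqrt{2h(L_t)}$ and $\bar r_t=\theta\sqrt t$. Let $\xi_t\in\{\pm1\}$ be the sign of $L_t-1$, with $\xi_t=1$ in case of a tie. Define

$$
X_t=\frac{L_t-1}\theta,\qquad d_t=\frac{r_t-\bar r_t}{\theta^2},\qquad M_t=\frac{r_t^2-\bar r_t^2}{\theta^3}=2\sqrt t\,d_t+\theta d_t^2.
$$

Then $X$ is a martingale and $M$ is a supermartingale, both starting at zero. Set

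$$
J_t=\theta^{-3}\big(\mathbb E|L_t-1|-\bar r_t\big).
$$

Pinsker's inequality gives $J_t\le0$. Since $\mathbb E|L_t-1|=2\mathbb E(1-L_t)_+$, Lemma 9 reduces the claim to

$$
\lim_{\theta\to0}\ \sup_L\sum_tp_tJ_t=\sum_k\frac{\alpha_k^2}{18\beta_k}-\frac{\mathbb EN^{3/2}}{12}. \tag{8}
$$

**A pointwise expansion.** Let $r=\sqrt{2h(x)}$, and let $\xi$ be the sign of $x-1$. Inverting the Taylor series of $h$ gives

$$
x-1=\xi r+r^2/3+\xi r^3/36+O(r^4)\qquad(r\le2).
$$

Also $x-1=\xi r+O(r^2)$ for all $r$. For $0<\bar r\le1$ and all $x>0$, it follows that

$$
\Big(\xi-\frac{\bar r}3\Big)(x-1)=r+\frac{\xi\bar r(r-\bar r)}3-\frac{\bar r^3}{12}+O\big(\bar r^4+(r-\bar r)^2\big),
$$

with an absolute constant. For $r\le2\bar r$, multiply out the series and use $\bar r^2|r-\bar r|\le\bar r^4+(r-\bar r)^2$. For $r>2\bar r$, both sides equal $r+O(r^2)$, and $r\le2(r-\bar r)$.

Take $x=L_t$ and use $\mathbb E(L_t-1)=0$. Whenever $\bar r_t\le1$, we obtain

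$$
J_t=\frac{\mathbb EM_t}{2\theta\sqrt t}+\mathbb E\left[\frac{\sqrt t}3\xi_td_t-\frac{d_t^2}{2\sqrt t}\right]-\frac{t^{3/2}}{12}+O\big(\theta(t^2+\mathbb Ed_t^2)\big). \tag{9}
$$

**Upper bound in (8).** Take any sequence $\theta\to0$ and processes within $o(1)$ of the supremum. Part (a), with $\sqrt{D/(2+D)}\ge\sqrt{D/2}\,(1-D/4)$, shows that $\sum_tp_tJ_t$ is bounded below. All its terms are nonpositive, so $J_t$ is bounded for each fixed $t$.

Since $\mathbb EM_t\le0$, equation (9) now gives $\mathbb Ed_t^2=O(1)$ and $\mathbb EM_t=O(\theta)$. Consequently $X_t-\sqrt t\,\xi_t$ and $M_t-2\sqrt t\,d_t$ tend to zero in $L^1$.

Fix $n$, and pass to a subsequence on which $(\xi_t,d_t)_{t\le n}$ converges in law to $(\xi^*_t,d^*_t)_{t\le n}$. These variables are bounded in $L^2$, hence uniformly integrable. So the martingale and supermartingale relations, tested against bounded continuous nonnegative functions of the past, pass to the limit.

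Thus $X^*_t=\sqrt t\,\xi^*_t$ is a martingale, and its increments have unit $L^2$ norm because $(X_t^*)^2=t$. In the same filtration, $M^*_t=2\sqrt t\,d^*_t$ is a square-integrable supermartingale with mean zero, and hence a martingale. Let $z_k=\|M^*_k-M^*_{k-1}\|_2$. Orthogonality of increments and Cauchy–Schwarz give

$$
\mathbb E(M^*_t)^2=\sum_{k\le t}z_k^2,\qquad\mathbb E[X^*_tM^*_t]\le\sum_{k\le t}z_k.
$$

By (9) and Fatou's lemma, for $t\le n$,

$$
\limsup J_t\le\sum_{k\le t}\left(\frac{z_k}{6\sqrt t}-\frac{z_k^2}{8t^{3/2}}\right)-\frac{t^{3/2}}{12}. \tag{10}
$$

Let $\alpha_{k,n}$ and $\beta_{k,n}$ be the sums defining $\alpha_k$ and $\beta_k$, restricted to $t\le n$. Drop the nonpositive terms with $t>n$ and maximize over each $z_k$. This gives

$$
\limsup\sum_tp_tJ_t\le\sum_{k\le n}\frac{\alpha_{k,n}^2}{18\beta_{k,n}}-\frac1{12}\sum_{t\le n}p_tt^{3/2}.
$$

By Cauchy–Schwarz, $\alpha_{k,n}^2/\beta_{k,n}\le\sum_{t\ge k}p_t\sqrt t$, which is summable in $k$. So we may let $n\to\infty$.

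**Lower bound in (8).** Fix $n$. Put $z_k=2\alpha_k/(3\beta_k)$ for $k\le n$ and $z_k=0$ for $k>n$. For small $\epsilon$, the equation

$$
h(x)-h(L_{k-1})-\epsilon z_k(x-L_{k-1})=\epsilon
$$

has one root on each side of $L_{k-1}$. Let $L_k$ take these two values with conditional mean $L_{k-1}$. This process is admissible, and

$$
M_t=\sum_{k\le t}z_k(X_k-X_{k-1}).
$$

By induction on $t\le n$, we have $h(L_t)=O(\epsilon(1+|L_t-1|))$ and hence $L_t-1=O(\theta)$. Since $M$ is constant after time $n$, it follows that $|d_t|\le|M_t|/\sqrt t\le C_n$ for all $t$.

For fixed $t$ we then have $X_t=\sqrt t\,\xi_t+O(\theta)$ and $d_t=M_t/(2\sqrt t)+O(\theta)$ on every path. In particular, $\mathbb E(X_k-X_{k-1})^2\to1$. As $\mathbb EM_t=0$, equation (9) shows that $J_t$ converges to the right side of (10).

Finally, $|J_t|\le C_n't^2$. This follows from (9) when $\bar r_t\le1$, and from $0\le-J_t\le\bar r_t/\theta^3\le t^{3/2}$ otherwise. Dominated convergence gives

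$$
\sum_tp_tJ_t\to\sum_{k\le n}\frac{\alpha_k^2}{18\beta_k}-\frac{\mathbb EN^{3/2}}{12}.
$$

Letting $n\to\infty$ proves (8). ∎

### A.6 Proof of Corollary 5

(a) The bound of Proposition 2 is uniform in $Q$, so it passes to suprema. Gibbs' inequality gives $\mathbb E_\Pi[Q-\ln\Pi]\le\ln\int e^Qd\nu$, with equality at $\Pi^Q$. By Lemma 1, $\inf_\Pi\Phi(\pi|Q,\Pi)=\Phi(\pi|Q)$.

(b) By Lemma 1, $-\sup_Q\Phi(\pi|Q)$ is the $\rho$-average of the entropy of $P(\cdot|S,A)$. This entropy lies in $[0,\ln|\mathcal S|]$, so (5) applies.

For sharpness, add a coordinate in $\{1,\dots,k\}$ to the $m$-state tree game. Draw it uniformly after pairs with $f=1$, and set it to $1$ after all other pairs. The optimal values differ by $\ln k$ times (6), and $\ln k/\ln(mk)\to1$ as $k\to\infty$. ∎

### A.7 Proof of Proposition 6

We use the inequality of Moulin and Neu (2023):

$$
\mathrm{KL}(\rho\|\tilde\rho)\le\frac{\mathbb E_{S\sim\rho}\,k(S)}{1-\gamma}\le\kappa,\qquad k(S)=\mathrm{KL}\big(\pi(\cdot|S)\|\tilde\pi(\cdot|S)\big). \tag{11}
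$$

It holds in general spaces, since data processing and the chain rule bound the left side by $\sum_tp_t\sum_{j<t}\mathbb Ek(S_j)=\sum_j\gamma^j\mathbb Ek(S_j)$.

Fix $Q,Q'\in\mathcal Q$ with softmax actors $\Pi,\Pi'$. Put $g=\ln(\Pi'/\Pi)$ and $\mu=(\rho+\tilde\rho)/2$, and define

$$
\sigma=\|g\|_{L^2(\mu)}\le2B,\qquad T=\mathbb E_\rho g-\mathbb E_{\tilde\rho}g,\qquad\eta=\mathcal R(Q')+\tilde{\mathcal R}(Q).
$$

Lemma 1 gives

$$
\mathcal R(Q)+\tilde{\mathcal R}(Q')=T+\eta. \tag{12}
$$

**Bounding $T$.** Let $\phi,\tilde\phi$ be the densities of $\rho,\tilde\rho$ with respect to $\mu$. Since $\phi+\tilde\phi=2$, the integral $\int(\phi-\tilde\phi)^2d\mu$ is at most $4$. It is also at most $4\int(\phi^{1/2}-\tilde\phi^{1/2})^2d\mu\le4\,\mathrm{KL}(\rho\|\tilde\rho)$. By Cauchy–Schwarz and (11),

$$
T\le2\delta\sigma. \tag{13}
$$

**Bounding $\sigma$.** The softmax of $(Q+Q')/2\in\mathcal Q$ is $\sqrt{\Pi\Pi'}/c$, where $c(S,A)=\int\sqrt{\Pi\Pi'}\,d\nu$. Its objective is $\frac12(\Phi(\pi|Q)+\Phi(\pi|Q'))-\mathbb E_\rho\ln c$, and this is at most the supremum over $\mathcal Q$. Since $H^2=2(1-c)\le-2\ln c$,

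$$
\mathbb E_\rho H^2(\Pi,\Pi')\le\mathcal R(Q)+\mathcal R(Q'). \tag{14}
$$

Adding the same inequality for $\tilde\pi$ and using (12) gives $2\mathbb E_\mu H^2\le T+2\eta$. At each pair $(S,A)$,

$$
H^2=\int\min\{\Pi,\Pi'\}\,(e^{|g|/2}-1)^2\,d\nu\ge\frac1W\,\mathbb E_{S'\sim P(\cdot|S,A)}(e^{|g|/2}-1)^2.
$$

The function $x\mapsto(e^{\sqrt x/2}-1)^2=\sum_{j\ge2}(1-2^{1-j})x^{j/2}/j!$ is convex. Jensen's inequality applied to $g^2$ therefore gives

$$
(e^{\sigma/2}-1)^2\le W(T+2\eta)/2. \tag{15}
$$

**Combining the bounds.** Suppose $T>\lambda\eta$. Then $\sigma>0$, and by (13) the right side of (15) is at most $(1+2/\lambda)W\delta\sigma$. Since $e^{\sigma/2}-1\ge\sigma/2$, we get $e^{\sigma/2}-1\le(2+4/\lambda)W\delta$. Together with (13) and $\sigma\le2B$, this yields

$$
T\le E_\lambda:=4\delta\min\big\{B,\ \ln\big(1+(2+4/\lambda)W\delta\big)\big\}.
$$

So in all cases $T\le\lambda\eta+E_\lambda$, and (12) gives $\mathcal R(Q)\le(1+\lambda)\eta+E_\lambda$. Letting $\mathcal R(Q')\to0$ proves the first claim. For $Q=\tilde Q$, let $\lambda\to\infty$. The last claim is (14) with $Q=\tilde Q$ and $Q'=Q^*$. ∎

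### A.8 Proof of Proposition 7

**The game.** There are an initial state $s_0$, two absorbing states $s_+$ and $s_-$, and $n-3$ unreachable absorbing states. At $s_0$, an ally chooses which of $s_0,s_+,s_-$ comes next.

Put $u=\delta/2$. The policy $\pi$ stays with probability $\gamma$ and moves to $s_\pm$ with probability $(1-\gamma)(1\pm u)/2$. The policy $\tilde\pi$ is the same with $u$ replaced by $-u$. The policies agree elsewhere, and their divergence at $s_0$ is

$$
(1-\gamma)\,u\ln\frac{1+u}{1-u}\le4(1-\gamma)u^2\le\epsilon.
$$

Since $\mathbb E\gamma^N=\gamma/(1+\gamma)$, we have $\rho(S'=s_\pm)=\frac{1\pm u}{2(1+\gamma)}$.

**The class.** Fix $0<\tau\le B/2$ and let $z\in[-\tau,\tau]$. At pairs leading to $s_\pm$, let $Q_z$ equal $\tau\pm z$ at the true successor and $B$ elsewhere. At all other pairs, let $Q_z=0$. The family $\{Q_z\}$ is convex and $[0,B]$-valued. With $K=(n-1)e^{B-\tau}$, define the strictly concave function

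$$
F(z)=-\frac{1+u}2\ln(1+Ke^{-z})-\frac{1-u}2\ln(1+Ke^{z}).
$$

Up to a common additive constant, $\Phi(\pi|Q_z)=F(z)/(1+\gamma)$ and $\Phi(\tilde\pi|Q_z)=F(-z)/(1+\gamma)$.

Because $Ke^{-\tau}\ge2$, the derivative of $\ln(1+Ke^z)$ is at least $2/3$ on $[-\tau,\tau]$. Hence

$$
\frac{F(\tau)-F(-\tau)}{1+\gamma}=\frac u{1+\gamma}\ln\frac{1+Ke^\tau}{1+Ke^{-\tau}}\ge\frac{\delta\tau}3. \tag{16}
$$

Taking $\tau=B/2$ proves (b) for the class $\{Q_\tau,Q_{-\tau}\}$, and (c) for $Q=Q_\tau$.

For (a), take $2\tau=\min\{B,\ln(1+\delta(n-1)e^B)\}$. Then

$$
\frac{1+e^\tau/K}{1+e^{-\tau}/K}\le1+\frac{e^{2\tau}-1}{(n-1)e^B}\le1+2u\le\frac{1+u}{1-u},
$$

which says that $F'(\tau)\ge0$. The optimizers are therefore $Q_\tau$ under $\pi$ and $Q_{-\tau}$ under $\tilde\pi$, and $\mathcal R(\tilde Q)$ is the left side of (16). Since $n-1\ge2n/3$, concavity of the logarithm gives $2\tau\ge\frac13\min\{B,\ln(1+2ne^B\delta)\}$. ∎

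### A.9 Proof of Proposition 8

Let $q\in\mathcal P$. We may assume that $\mathbb E_\rho\ln q$ is finite. The function $\lambda\mapsto\mathbb E_{\tilde\rho}\ln((1-\lambda)\tilde q+\lambda q)$ has a nonpositive derivative at zero, so $\mathbb E_{\tilde\rho}[q/\tilde q]\le1$. By Jensen's inequality,

$$
\mathbb E_\rho\ln\frac q{\tilde q}-\mathrm{KL}(\rho\|\tilde\rho)=\mathbb E_\rho\ln\frac{q\,\tilde\rho}{\tilde q\,\rho}\le\ln\mathbb E_{\tilde\rho}\frac q{\tilde q}\le0.
$$

Now apply (11).

For sharpness, let the state consist of a counter $C_t\in\{0,\dots,n+1\}$ and an enemy position $Y_t\in\mathbb Z_{n+2}$. Initially $C_0=0$ and $Y_0$ is uniform. Ally 1 has a single action and observes only $Y_t$.

While $C_t<n$, ally 2 either increments the counter or sets it to $n+1$. The values $n$ and $n+1$ are absorbing. Ally 2 increments with probability $1$ under $\pi$ and with probability $e^{-\epsilon}$ under $\tilde\pi$, so (2) holds. The enemy moves to $Y_{t+1}=Y_t+C_{t+1}$.

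Under either policy, $Y_{N-1}$ is uniform and independent of $C_N$. The optimal predictor for ally 1 is thus the law of $C_N$, shifted by the observed position. The suboptimality of $\tilde q$ equals the KL divergence between the two laws of $C_N$.

Under $\pi$ we have $C_N=\min\{N,n\}$. Under $\tilde\pi$, the probability of each value $j\le n$ is multiplied by $e^{-j\epsilon}$. The divergence is therefore $\epsilon\,\mathbb E\min\{N,n\}$, which tends to $\epsilon/(1-\gamma)$ as $n\to\infty$. ∎
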